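# Every Local Step Counts: Federated Domain Generalization between ERM and One-Shot Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated domain generalization (DG), each client trains on one domain, and the shared model must work on unseen domains. For an isotropic linear causal model, Bai and Inouye (2026) proved that one-shot averaging (OSA) is closer to the invariant predictor than empirical risk minimization (ERM). They left intermediate communication frequencies open. We extend their theorem to every frequency. In any linear structural equation model where domains change the label noise but not the noise of the label's children, we prove that each additional local step strictly reduces the spurious reliance of the time-averaged FedAvg model. For the final synchronized model in the isotropic setting, we give a necessary and sufficient condition for the original inequalities to hold at all frequencies and label-noise scales. We also show that an intermediate frequency can beat both ERM and OSA, and we determine the largest possible gain. Finally, we correct the original test-risk comparison and give a finite-sample guarantee.

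## 1 Introduction

In federated learning (FL), clients often measure the same mechanism under different conditions. Two hospitals may serve different populations and record outcomes with different amounts of noise. A model trained on both can exploit features that are effects of the outcome, and these spurious features may mislead it at a third hospital. Bai and Inouye (2026) observed that FedAvg (McMahan et al., 2017) generalizes better to new domains when it communicates rarely. They explained this in a linear model by comparing communication at every step (ERM) with a single communication after local convergence (OSA).

However, their algorithm runs at neither extreme, and their best accuracy occurs in between. They leave this regime for further analysis and expect that it can outperform both endpoints. This leads to our question: *What does each additional local step do to the spurious part of the model?*

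The endpoints can be compared by a scalar inequality, because both lie on one line through the invariant predictor. Intermediate FedAvg limits leave that line and depend on powers of noncommuting Hessians. Existing analyses bound the size of their displacement from ERM (Charles and Konečný, 2021; Wang, 2026), whereas DG depends on its direction. Our contributions are:

1. We prove an exact formula for the spurious reliance of time-averaged FedAvg. It decreases strictly with the number of local steps, for arbitrary causal graphs and anisotropic covariances (Theorem 3.3).
2. We characterize when the inequalities of Bai and Inouye extend to the synchronized model at every frequency and label-noise scale (Theorem 3.5). When only the label noise varies, removing any single communication improves both (Theorem 3.6).
3. We give a criterion for an intermediate frequency to beat both extremes, with sharp limits on the gain (Theorem 4.1).
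4. We give a guarantee for stochastic gradients (Proposition 3.7) and an exact test-risk comparison (Corollary 4.2).

## 2 Background

There are $K$ clients, each with one domain and a weight $p_k>0$, where $\sum_kp_k=1$. Client $k$ has loss $\mathcal L_k(\alpha)=\frac12\mathbb E_k(y-x^\top\alpha)^2$ and Hessian $H_k=\mathbb E_k[xx^\top]$. Its minimizer is its *expert*. The ERM solution minimizes $\sum_kp_k\mathcal L_k$, and the OSA solution is the weighted mean of the experts. Norms are Euclidean or spectral, and $\mu=\min_k\lambda_{\min}(H_k)$.

### 2.1 Domain generalization in the isotropic model

Extending an example of Arjovsky et al. (2019), Bai and Inouye study

$$x_{\mathcal I}=\xi_1,\qquad y=x_{\mathcal I}^\top\alpha_{\mathcal I}+\xi,\qquad x_{\mathcal S}=y\,\alpha_{\mathcal S}+\xi_3. \tag{1}$$

The noises $\xi_1,\xi,\xi_3$ are centered and uncorrelated. In domain $k$ their covariances are $c_kI$, $s_k$ and $\sigma_3^2I$, all positive. We take $\alpha_{\mathcal I},\alpha_{\mathcal S}\ne0$ and call (1) the *isotropic model*. Its invariant predictor is $\alpha^*=(\alpha_{\mathcal I},0)$. We say that a predictor $\beta$ *dominates* $\beta'$ if

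$$\frac{\|\beta_{\mathcal I}\|}{\|\beta_{\mathcal S}\|}>\frac{\|\beta'_{\mathcal I}\|}{\|\beta'_{\mathcal S}\|}\qquad\text{and}\qquad\|\beta-\alpha^*\|<\|\beta'-\alpha^*\|. \tag{2}$$

Their main theorem says that OSA dominates ERM when the $s_k$ are not all equal.

### 2.2 Federated averaging

Fix a step size $0<\eta<1/\max_k\|H_k\|$. Clients start at a common point and update $\alpha_k^{t+1}=\alpha_k^t-\eta\nabla\mathcal L_k(\alpha_k^t)$. At times in a synchronization set $\mathcal T$, all client models are replaced by their weighted mean. The *period* is $E$ if $\mathcal T=\{E,2E,\dots\}$. We study the *synchronized model* and the *averaged model*:

$$\widehat\alpha^E=\lim_{n\to\infty}\alpha_k^{nE},\qquad \overline\alpha^E=\lim_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_kp_k\alpha_k^t .$$

The second is ordinary iterate averaging (Polyak and Juditsky, 1992) and costs one extra upload at the end of training. Both equal ERM at $E=1$ and converge to OSA as $E\to\infty$ (Appendix A).

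## 3 Tracing the effect of communication frequency on spurious features

In this section, we first show that the endpoints do not determine the behavior between them. We then analyze every period.

**Motivating observation: two local steps can beat, or lose to, both extremes** Take scalar features with $\alpha_{\mathcal I}=\alpha_{\mathcal S}=\sigma_3=1$. Use two equally weighted clients with $(s_1,s_2)=(0.9,1.1)$, and let $\eta=1/8$. Table 1 varies only the $c_k$, which affect neither ERM nor OSA.

Table 1: The distance $\|\widehat\alpha-\alpha^*\|/\sqrt2$, evaluated from (8). Period two can occupy any position in the ranking.

| $(c_1,c_2)$ | ERM | $E=2$ | OSA |
|---|---|---|---|
| $(1,1)$ | 0.5000 | 0.4998 | **0.4987** |
| $(0.1,1.9)$ | 0.5000 | 0.5014 | **0.4987** |
| $(1.9,0.1)$ | 0.5000 | **0.4983** | 0.4987 |

**Theoretical analysis of the averaged model for general linear structural equations** We work in a class that contains (1).

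**Assumption 3.1** (Linear model)**.** There are fixed vectors $\alpha^*$ and $b\ne0$ such that, in each domain $k$,

$$y=x^\top\alpha^*+\xi,\qquad x=z+b\,\xi,$$

with $\mathbb E_k[z\xi]=0$, $\mathbb E_k[\xi^2]=s_k>0$ and $\mathbb E_k[zz^\top]=A_k\succ0$.

**Assumption 3.2** (Domain shifts)**.** The vector $A_k^{-1}b$ does not depend on $k$, and the $s_k$ are not all equal.

These assumptions cover every acyclic linear structural equation model with fixed coefficients and uncorrelated, nondegenerate noises in which $y$ has a child, the noise variance of $y$ varies, and those of its children do not. All other noise variances may vary freely (Appendix A.1). Define

$$\tau=\frac1{b^\top A_k^{-1}b},\qquad h=\tau A_k^{-1}b,\qquad \rho(\alpha)=b^\top(\alpha-\alpha^*).$$

The *spurious reliance* $\rho(\alpha)$ is the coefficient of the label noise in $x^\top(\alpha-\alpha^*)$. The experts, ERM and OSA all have the form $\alpha^*+\theta h$, which has reliance $\theta$. Their respective coefficients are

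$$\theta_k=\frac{s_k}{s_k+\tau},\qquad\theta_{\rm ERM}=\frac{\bar s}{\bar s+\tau},\qquad\theta_{\rm OSA}=\sum_kp_k\theta_k,\qquad\text{where }\bar s=\sum_kp_ks_k.$$

**Theorem 3.3** (Every local step reduces reliance)**.** *Under Assumptions 3.1 and 3.2, the reliance $\rho_E=\rho(\overline\alpha^E)$ satisfies*

$$\rho_E=\theta_{\rm OSA}+\frac1\tau\min_\delta\sum_kp_k(\delta-\theta_kh)^\top\frac{I-(I-\eta H_k)^E}{\eta E}(\delta-\theta_kh). \tag{3}$$

*Consequently,*

$$\theta_{\rm ERM}=\rho_1>\rho_2>\rho_3>\cdots\longrightarrow\theta_{\rm OSA}. \tag{4}$$

*With $C=\|h\|^2\sum_kp_k(\theta_k-\theta_{\rm OSA})^2/\tau$, the rate is*

$$\bigl(1-(1-\eta\mu)^E\bigr)\frac C{\eta E}\le\rho_E-\theta_{\rm OSA}\le\frac C{\eta E}. \tag{5}$$

*If the $A_k$ are equal, then $\overline\alpha^E=\alpha^*+\rho_Eh$, so the distance to $\alpha^*$ decreases strictly in every norm.*

The theorem of Bai and Inouye is the comparison of the two ends of (4) in the isotropic model. In that model $\rho_E=\|\alpha_{\mathcal S}\|\,\|\overline\alpha^E_{\mathcal S}\|$. Thus, under their assumptions alone, the spurious weights shrink with every local step.

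*Remark* 3.4 (The type of shift matters)**.** Assumption 3.2 cannot be dropped. If instead the $s_k$ are equal and the vectors $A_k^{-1}b$ are not, then $\rho_E$ is strictly increasing (Appendix A.3).

**Theoretical analysis of the synchronized model** Table 1 shows that (2) needs a further condition at intermediate periods. Call the isotropic model *balanced* if

$$\sum_{k:\,c_k=c}p_k(s_k-\bar s)=0\qquad\text{for every }c.$$

In words, the mean label-noise variance does not depend on the covariate variance. This holds if the $c_k$ are equal, or if $c_k$ and $s_k$ are independent under $k\sim p$.

**Theorem 3.5** (Exact condition)**.** *Consider the isotropic model with the $s_k$ not all equal.*

1. *If the model is balanced, then $\widehat\alpha^E$ dominates ERM for every $E\ge2$.*
2. *Otherwise, there is a period $E\in\{2,\dots,K\}$ with the following property. If each $s_k$ is replaced by $\varepsilon s_k$, then for all small $\varepsilon>0$, $\widehat\alpha^E$ is strictly worse than both ERM and OSA in one of the two criteria of (2).*

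*Hence $\widehat\alpha^E$ dominates ERM for all $E\ge2$ and all $\varepsilon\in(0,1]$ if and only if the model is balanced.*

When only the label noise varies, we can also compare communication schedules with one another.

**Theorem 3.6** (Ordering of schedules)**.** *Suppose that Assumptions 3.1 and 3.2 hold and the $A_k$ are equal.*

1. *The reliance $\rho(\widehat\alpha^E)$ is strictly decreasing in $E$.*
2. *For all integers $E\ge1$ and $n\ge2$, we have $\|\widehat\alpha^{\rm OSA}-\alpha^*\|<\|\widehat\alpha^{nE}-\alpha^*\|<\|\widehat\alpha^E-\alpha^*\|$.*

*If the model is also isotropic, then:*

3. *$\widehat\alpha^{E+1}$ dominates $\widehat\alpha^E$ for every $E\ge1$.*
4. *Run $T$ steps from zero. If $T\in\mathcal T'\subsetneq\mathcal T\subseteq\{1,\dots,T\}$, the output under $\mathcal T'$ dominates the output under $\mathcal T$.*

Part 4 holds at any fixed computational budget, without waiting for convergence. The ordering (4) also persists under sampling.

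**Proposition 3.7** (Finite samples)**.** *Under Assumptions 3.1 and 3.2, start at $\alpha^0$ and let each client use a fresh independent sample at each step. Put $D=\max\{\|\alpha^0-\alpha^*\|,\ \|b\|\max_ks_k/\mu\}$. Suppose the gradient noise at $\alpha$ has second moment at most $\nu^2(D^2+\|\alpha-\alpha^*\|^2)$, and that also $\eta\le\mu/(2\nu^2)$. If $E$ divides $T$, then $\widetilde\alpha=\frac1T\sum_{t<T}\sum_kp_k\alpha_k^t$ satisfies, for every unit vector $u$,*

$$\mathbb E\bigl[(u^\top(\widetilde\alpha-\overline\alpha^E))^2\bigr]\le B_T:=\frac{4D^2}{\mu^2}\left(\frac1{\eta^2T^2}+\frac{\nu^2\max_kp_k}T\right).$$

Finite fourth moments imply the noise condition for some $\nu$. By Chebyshev's inequality, runs with distinct periods $E,E'$ dividing $T$ have their reliances ordered as in (4) with probability at least $1-8\|b\|^2B_T/(\rho_E-\rho_{E'})^2$.

Appendices A–C and E contain the proofs. Theorem 3.3 rests on the fact that all clients have the same gradient at $\alpha^*+h$, which turns the reliance into the optimal value of a quadratic problem. For Theorems 3.5 and 3.6, we find an orthonormal basis in which every local update preserves the coordinatewise order. To compare consecutive periods, we encode the FedAvg limit as an orthogonal polynomial whose zeros increase with $E$.

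## 4 Identifying when an intermediate frequency is best

In this section, we address the expectation that an intermediate period can beat both extremes.

### 4.1 Distance to the invariant predictor

By Theorem 3.6, the synchronized model cannot be closer to $\alpha^*$ than OSA when only the label noise varies. Covariate shift changes the answer. In the isotropic model, put $g=\|\alpha_{\mathcal I}\|\|\alpha_{\mathcal S}\|$, and let $\lambda_k$ be the smaller eigenvalue of

$$\begin{pmatrix}c_kg^2+\sigma_3^2+s_k\|\alpha_{\mathcal S}\|^2&-c_kg\\-c_kg&c_k\end{pmatrix}. \tag{6}$$

This number governs how fast client $k$ approaches its expert.

**Theorem 4.1.** *Consider the isotropic model with the $s_k$ not all equal.*

1. *Suppose a unique client $k_0$ minimizes $\lambda_k$. If $\theta_{k_0}>\theta_{\rm OSA}$, then $\widehat\alpha^E$ dominates both ERM and OSA for all sufficiently large finite $E$. If $\theta_{k_0}<\theta_{\rm OSA}$, then OSA dominates $\widehat\alpha^E$ for all sufficiently large $E$.*
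2. *For every $E$,*
$$\min_k\theta_k\le\frac{\|\widehat\alpha^E-\alpha^*\|}{\|h\|}\le\max_k\theta_k.$$
*For any fixed $p_k,s_k,\sigma_3,\alpha_{\mathcal S}$, each bound is approached by suitable choices of $\alpha_{\mathcal I}$, $c_k$, $\eta$ and $E$.*

Since $\lambda_k<c_k$, the favorable case in part 1 occurs whenever the noisiest client has sufficiently small covariate variance. By part 2, the supremum of the improvement factor over OSA is exactly $\theta_{\rm OSA}/\min_k\theta_k$, which can be arbitrarily large.

### 4.2 Risk on an unseen domain

For test risk, an intermediate period can win even without covariate shift.

**Corollary 4.2.** *Suppose that Assumptions 3.1 and 3.2 hold and the $A_k$ are equal. Let a test domain satisfy Assumption 3.1 with parameters $(s_0,A_0)$, where $A_0^{-1}b=A_1^{-1}b$. With $\theta_0=s_0/(s_0+\tau)$,*

$$\mathbb E_{\rm test}(y-x^\top\overline\alpha^E)^2=\tau\theta_0+(\tau+s_0)(\rho_E-\theta_0)^2. \tag{7}$$

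*The risk is therefore unimodal in $E$. Some finite $E\ge2$ has lower risk than both ERM and OSA if and only if $\theta_{\rm OSA}<\theta_0<(\rho_1+\rho_2)/2$.*

*Remark* 4.3 (A correction)**.** Corollary 3.5 of Bai and Inouye (2026) states, with no restriction on the test noise, that OSA has lower test risk than ERM. Its proof omits the covariance between the label noise and $x_{\mathcal S}$. The calculation behind (7) applies to both endpoints even when the $A_k$ differ. It shows that their conclusion holds exactly when $\theta_0<(\theta_{\rm ERM}+\theta_{\rm OSA})/2$. For a counterexample, take $\tau=1$, equal weights, $(s_1,s_2)=(1,3)$ and $s_0=2$. Then ERM has risk $2/3$ and OSA has risk $43/64$. Their main theorem is unaffected.

## 5 Related work

### 5.1 Invariance from heterogeneous training

The closest result is the endpoint theorem of Bai and Inouye (2026). The model (1), the criteria (2) and the question of intermediate frequencies are theirs. Arjovsky et al. (2019) seek invariance through an explicit penalty. Xu et al. (2024) show that large-step SGD on single-environment batches recovers an invariant signal in matrix sensing, through multiplicative oscillations under strong heterogeneity. Our effect occurs at stable step sizes and under any heterogeneity of the label noise, although it reduces spurious reliance without eliminating it.

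### 5.2 Fixed points of local methods

FedAvg generally converges to a point other than ERM (Malinovsky et al., 2020; Pathak and Wainwright, 2020). Charles and Konečný (2021) identify the quadratic surrogate that it minimizes. That surrogate appears in (3), and the fixed-point formula (8) is standard. Patel et al. (2024) and Mangold et al. (2025) bound or expand the displacement from ERM, and Wang (2026) finds its exact worst-case size. These works do not order FedAvg limits relative to a causal predictor. To our knowledge, that ordering is new, as is the identity between reliance and the optimal surrogate value.

### 5.3 Classical tools

We use Lanczos (1950) tridiagonalization, Chebyshev's sum inequality, and a sign-change argument in the style of Karlin and Novikoff (1963). The monotonicity of zeros in Appendix C is A. Markov's theorem (Szegő, 1975, §6.12), whose short proof we repeat for our discrete measure. Proposition 3.7 follows the usual martingale analysis of iterate averaging.

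## 6 Conclusion and discussion

We extended a comparison of two extreme schedules to all communication periods. Under our shift assumption, each local step lowers the reliance of the averaged model. The synchronized model also depends on how label noise is paired with covariate variance, and this dependence can make an intermediate period better or worse than both extremes.

Our results concern linear predictors and squared loss, and the finite-sample bound uses fresh samples. For anisotropic models with equal $A_k$, we order the Euclidean distances of synchronized models only when one period divides the other. We do not know whether that distance decreases at every step.

## Broader impact

Reducing communication is not a general guarantee of robustness. Remarks 3.4 and 4.3 describe shifts under which it does harm, so the expected type of shift should guide the schedule.

# Appendix

Throughout, $\delta=\alpha-\alpha^*$, $\delta^E=\widehat\alpha^E-\alpha^*$ and $\overline\delta^E=\overline\alpha^E-\alpha^*$.

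## A Proof of Theorem 3.3

### A.1 Scope of the assumptions

Write an acyclic linear model as $x=Bx+\gamma y+\epsilon$ and $y=x^\top\alpha^*+\xi$, with $\gamma\ne0$. Let $\epsilon$ be centered and uncorrelated with $\xi$, with diagonal covariance $\Omega_k\succ0$. The matrix $N=I-B-\gamma\alpha^{*\top}$ is a Schur complement of the full system matrix, so acyclicity gives $\det N=1$. Assumption 3.1 holds with $z=N^{-1}\epsilon$ and $b=N^{-1}\gamma$. Moreover,

$$A_k^{-1}b=N^\top\Omega_k^{-1}\gamma,$$

which involves only the noise variances of the children of $y$.

### A.2 The two limits

By definition, $b^\top h=1$, $A_kh=\tau b$ and $H_k=A_k+s_kbb^\top$. Hence

$$\nabla\mathcal L_k=H_k\delta-s_kb,\qquad H_kh=(\tau+s_k)b.$$

These identities give the stated experts, ERM and OSA. Put $P_k=I-\eta H_k$, so that $0\prec P_k\prec I$. A local step is

$$G_k(\delta)=P_k\delta+\eta s_kb=\theta_kh+P_k(\delta-\theta_kh).$$

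The round map $\sum_kp_kG_k^E$ is a contraction. With $F_k=I-P_k^E$, its fixed point is

$$\delta^E=\Bigl(\sum_kp_kF_k\Bigr)^{-1}\sum_kp_k\theta_kF_kh. \tag{8}$$

Let $W_k=F_k/(\eta E)=\frac1E\sum_{t<E}P_k^tH_k$ and $d_k=\delta^E-\theta_kh$. The fixed-point equation, and the average over one round of the limiting orbit, give

$$\sum_kp_kW_kd_k=0,\qquad\overline\delta^E=\theta_{\rm OSA}h+\sum_kp_kH_k^{-1}W_kd_k. \tag{9}$$

As $E\to\infty$, we have $F_k\to I$ and $W_k\to0$. Both models therefore tend to OSA.

### A.3 The identity and its consequences

*Proof of Theorem 3.3.* We have

$$\tau H_k^{-1}b=(1-\theta_k)h=d_k+(h-\delta^E).$$

The last summand does not depend on $k$. Multiply the second equation of (9) by $\tau b^\top$, and use the first equation to cancel that summand:

$$\tau(\rho_E-\theta_{\rm OSA})=\sum_kp_kd_k^\top W_kd_k.$$

The first equation of (9) also says that $\delta^E$ minimizes the quadratic in (3). This proves (3).

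On an eigenvector of $H_k$ with eigenvalue $\lambda$, the matrix $W_k$ acts as $\frac\lambda E\sum_{t<E}(1-\eta\lambda)^t$, which decreases strictly in $E$. The $d_k$ are not all zero, since the $\theta_k$ are not all equal. Evaluating the quadratic for period $E+1$ at $\delta^E$ therefore gives $\rho_{E+1}<\rho_E$. The bounds (5) follow from $(1-(1-\eta\mu)^E)I\preceq F_k\preceq I$.

Finally, let $A_k=A$. The weighted gradients sum to zero over a round of the limiting orbit, and each gradient is $A\delta$ plus a multiple of $b$. Thus $A\overline\delta^E$ is a multiple of $b$, and so $\overline\delta^E=\rho_Eh$. $\square$

For Remark 3.4, let $s_k=s$. The expert displacements are

$$a_k=sH_k^{-1}b=\frac{sA_k^{-1}b}{1+sb^\top A_k^{-1}b}.$$

They are not all equal, because $a_k$ determines $A_k^{-1}b$. Equation (9) holds with $d_k=\delta^E-a_k$ and with $\sum_kp_ka_k$ in place of $\theta_{\rm OSA}h$. Now $sH_k^{-1}b=\delta^E-d_k$, so the same cancellation gives

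$$s\bigl(\rho_E-\rho(\widehat\alpha^{\rm OSA})\bigr)=-\min_\delta\sum_kp_k(\delta-a_k)^\top W_k(\delta-a_k).$$

The right side increases strictly in $E$.

## B Proof of Theorem 3.5

### B.1 Order-preserving coordinates

**Lemma B.1.** *Suppose the model is isotropic or the $A_k$ are equal. There is a subspace $V$, invariant under all $P_k$, with an orthonormal basis $e_1=b/\|b\|,e_2,\dots,e_m$ in which each $P_k$ is tridiagonal with positive entries on all three diagonals. Moreover, $h\in V$ and all its coordinates are positive.*

*Proof.* If $A_k=A$, apply Gram–Schmidt to $b,Ab,A^2b,\dots$. On their span, $A$ is tridiagonal with nonzero entries adjacent to the diagonal. Changing the signs of $e_2,\dots,e_m$ as needed makes these entries negative.

In the isotropic model, $b=(0,\alpha_{\mathcal S})$ and $A_k=c_kM^\top M+\sigma_3^2\operatorname{diag}(0,I)$, where $M=[\,I\ \ \alpha_{\mathcal I}\alpha_{\mathcal S}^\top]$. Take $e_2=(-\alpha_{\mathcal I}/\|\alpha_{\mathcal I}\|,0)$. The plane spanned by $e_1,e_2$ is invariant, and in these coordinates

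$$A_k=c_kvv^\top+\sigma_3^2e_1e_1^\top,\qquad v=(g,-1)^\top,\qquad h=(1,g)^\top/\|\alpha_{\mathcal S}\|. \tag{10}$$

In particular, $H_k$ is the matrix (6), and $v^\top h=0$.

In both cases, the diagonal of $P_k$ is positive because $P_k\succ0$. Finally, $h=\eta(\tau+s_k)\sum_{n\ge0}P_k^nb$ lies in $V$ and has positive coordinates. $\square$

In Appendices B and C, and in the proof of Theorem 4.1, we work in $V$ and compare vectors coordinatewise. We record four consequences of the lemma.

**(i) Invariant boxes.** Each $G_k$ preserves order, and $G_k(\theta h)=\theta h+\eta(\tau+s_k)(\theta_k-\theta)b$. Thus each $G_k$ preserves the boxes $[0,h]$ and $[(\min_k\theta_k)h,(\max_k\theta_k)h]$. The smaller box therefore contains $\delta^E$.

**(ii) Order implies domination.** If $0\le\delta\le\delta'\le h$ and $\delta_1<\delta_1'$, then $\|\delta\|<\|\delta'\|$. In the isotropic model, the ratio in (2) for $\alpha^*+\delta$ is $(h_2-\delta_2)/\delta_1$. So $\alpha^*+\delta$ dominates $\alpha^*+\delta'$ provided also that $\delta_1>0$ and $\delta_2<h_2$.

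**(iii) Comparison.** Put $\phi=h-\delta$ and $\phi^E=h-\delta^E>0$. A local step becomes

$$\Phi_k(\phi)=P_k\phi+\eta\tau b,$$

and a round of length $n$ becomes $\Psi_n=\sum_kp_k\Phi_k^n$. If $\Psi_E(\phi)\ge\phi$, then the iterates of $\Psi_E$ increase to $\phi^E$, so $\phi^E\ge\Psi_E(\phi)$.

**(iv) Polynomial dependence.** Among clients with the same $A_k$, the matrices $P_k$ differ only in $q_k=(P_k)_{11}>0$, which is a strictly decreasing affine function of $s_k$. For $\phi\ge0$, every entry of $P_k^n$ and of $\Phi_k^n(\phi)$ is a polynomial in $q_k$ with nonnegative coefficients. The polynomial $(P_k^n)_{11}$ contains the term $q_k^n$, and $(\Phi_k^n(\phi))_1$ contains the term $q_k^n\phi_1$.

### B.2 Sufficiency

Group the clients by $c_k$. Within each group, the weighted mean of $s_k$ is $\bar s$. A client with that group's covariate variance and label-noise variance $\bar s$ would fix the ERM point $\phi^1$. By (iv) and Jensen's inequality within each group, $\Psi_E(\phi^1)\ge\phi^1$.

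Some group has unequal $s_k$, since otherwise all $s_k$ would equal $\bar s$. For $E\ge2$, the inequality is therefore strict in the first coordinate. By (iii), $\delta^E\le\delta^1$ and $\delta_1^E<\delta^1_1$. Facts (i) and (ii) give part 1.

### B.3 Necessity

Let $\kappa_i=\sum_kp_k(s_k-\bar s)c_k^i$, so that $\kappa_0=0$. If $\kappa_1,\dots,\kappa_{K-1}$ all vanished, the Vandermonde system on the distinct values of $c_k$ would force balance. Let $j\le K-1$ be the least index with $\kappa_j\ne0$, and choose $E=j+1$.

Put $F_k^0=I-(I-\eta A_k)^E$ and $F^0=\sum_kp_kF_k^0\succ0$. After scaling by $\varepsilon$, we have $\theta_k=\varepsilon s_k/\tau+O(\varepsilon^2)$. The displacements of ERM and OSA both equal $\varepsilon\bar sh/\tau+O(\varepsilon^2)$. By (8),

$$\delta^E=\frac\varepsilon\tau(\bar sh+w)+O(\varepsilon^2),\qquad F^0w=\sum_kp_k(s_k-\bar s)F_k^0h.$$

Since $A_kh=\tau b$,

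$$F_k^0h=\eta\tau\sum_{t=0}^j(I-\eta A_k)^tb. \tag{11}$$

By (10), this is a polynomial of degree $j$ in $c_k$. Its leading coefficient is $\eta\tau(-\eta)^j(vv^\top)^jb$, a nonzero multiple of $v$. By the choice of $j$, the vector $F^0w$ is also a nonzero multiple of $v$. Hence $w\ne0$ and $h^\top F^0w=0$.

Let $a=F^0h$. Both coordinates of $a$ are positive by (11). As $a^\top w=0$, we have $w=\lambda(a_2,-a_1)^\top$ for some $\lambda\ne0$. It follows that

$$w_1=\lambda a_2,\qquad h^\top w=-\lambda h_1\,v^\top a.$$

We claim that $v^\top a>0$. The function $x\mapsto1-(1-\eta x)^E$ increases strictly on $[0,1/\eta]$. Interpolating it at the two distinct eigenvalues of $A_k$ gives $F_k^0=\beta_kI+\beta_k'A_k$ with $\beta_k'>0$. Thus $v^\top F_k^0h=\beta_k'\tau\,v^\top b>0$, and averaging over $k$ proves the claim.

If $\lambda<0$, then $h^\top w>0$ and $\|\bar sh+w\|>\|\bar sh\|$. For small $\varepsilon$, the distance in (2) is larger than at both endpoints.

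If $\lambda>0$, then $w_1>0$. The ratio in (2) is asymptotic to $\tau h_2/(\varepsilon(\bar sh_1+w_1))$, while at both endpoints it is asymptotic to the larger quantity $\tau h_2/(\varepsilon\bar sh_1)$. This proves part 2.

The final equivalence follows because scaling the $s_k$ preserves balance. $\square$

## C Proof of Theorem 3.6

### C.1 Removing a synchronization: parts 2 and 4

For $\phi\ge0$ and $n,n'\ge1$,

$$\begin{aligned}\Psi_{n+n'}(\phi)-\Psi_{n'}(\Psi_n(\phi))&=\sum_kp_kP_k^{n'}\bigl(\Phi_k^n(\phi)-\Psi_n(\phi)\bigr)\\&=\frac12\sum_{k,l}p_kp_l\,(P_k^{n'}-P_l^{n'})\bigl(\Phi_k^n(\phi)-\Phi_l^n(\phi)\bigr)\ \ge0.\end{aligned} \tag{12}$$

Indeed, by (iv) both factors are entrywise nonnegative if $q_k\ge q_l$, and both are nonpositive otherwise. The first coordinate of their product is at least $(q_k^{n'}-q_l^{n'})(q_k^n-q_l^n)\phi_1$. So (12) is strict in the first coordinate when $\phi_1>0$.

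Applying (12) repeatedly gives $\Psi_{nE}(\phi^E)\ge\phi^E$ for $n\ge2$, strictly in the first coordinate. By (i)–(iii), $\|\delta^{nE}\|<\|\delta^E\|$. Repeatedly doubling the period gives a strictly decreasing sequence of distances whose limit is that of OSA. This proves part 2.

In the isotropic model, zero initialization corresponds to $\phi=(h_1,0)^\top$. All iterates stay in $[0,h]$ and have $\phi_1>0$. From the first step on, they also have $\phi_2>0$ and $\delta_1>0$. Deleting a synchronization before time $T$ merges two rounds. By (12), this increases $\phi$ at the end of the merged round, strictly in the first coordinate. Later rounds preserve both the order and its strictness, because $q_k>0$. Delete the elements of $\mathcal T\setminus\mathcal T'$ one at a time and apply (ii). This proves part 4.

### C.2 The limit as an orthogonal polynomial: part 1

Define a vector of polynomials $u(\zeta)$ by $u_m=1$ and by rows $2,\dots,m$ of the equation $P_ku=\zeta u$. These rows do not depend on $k$. The entry $u_i$ has degree $m-i$ and a positive leading coefficient, so the entries span all polynomials of degree less than $m$.

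An eigenvector of $P_k$ has nonzero first and last coordinates, since otherwise the tridiagonal recurrence would make it zero. Thus each eigenvalue $\zeta$ is simple, with eigenvector $u(\zeta)$. If $q_k\ne q_l$, then $(P_k-P_l)u(\zeta)\ne0$, so $P_k$ and $P_l$ share no eigenvalue.

Let $\omega$ be the measure obtained by placing mass $p_k/\|u(\zeta)\|^2$ at each eigenvalue $\zeta$ of each $P_k$. Its support lies in $(0,1)$ and contains at least $2m$ points. Define

$$\chi_E(\zeta)=\eta\tau\,b^\top u(\zeta)-(1-\zeta)\,u(\zeta)^\top\phi^E,\qquad S_E(\zeta)=\sum_{t<E}\zeta^t.$$

We have $\Phi_k^{t+1}(\phi)-\Phi_k^t(\phi)=P_k^t(\eta\tau b-(I-P_k)\phi)$. Expanding in the eigenvectors of each $P_k$ gives

$$\Psi_{t+1}(\phi^E)-\Psi_t(\phi^E)=\int\zeta^t\chi_E(\zeta)\,u(\zeta)\,d\omega. \tag{13}$$

Sum over $t<E$ and use $\Psi_E(\phi^E)=\phi^E$. This yields $\int\chi_Eu\,S_E\,d\omega=0$. Hence $\chi_E$ is orthogonal to every polynomial of degree less than $m$ under the measure $S_E\,d\omega$. It has degree $m$ and leading coefficient $\ell\phi_1^E>0$, where $\ell$ is the leading coefficient of $u_1$.

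We use the following classical facts (Szegő, 1975, §§2.2 and 3.3). For a positive measure with finite support of size greater than $m$, the monic orthogonal polynomial of degree $m$ is unique and depends smoothly on the moments. It has $m$ simple zeros in the convex hull of the support.

Call the zeros $r_1(E)<\dots<r_m(E)$. They lie in $(0,1)$. Evaluating $\chi_E$ at $1$ gives

$$\ell\,\phi_1^E\prod_{i=1}^m\bigl(1-r_i(E)\bigr)=\eta\tau\,b^\top u(1). \tag{14}$$

The right side does not depend on $E$, so it suffices to show that each zero increases with $E$.

For $\lambda\in[0,1]$, let $\pi_\lambda$ be the monic orthogonal polynomial of degree $m$ for $d\omega_\lambda=(S_E+\lambda\zeta^E)\,d\omega$. Let $r_i$ be its zeros, and put $Q_i=\pi_\lambda/(\zeta-r_i)$. The function

$$f_\lambda(\zeta)=\frac{\zeta^E}{S_E(\zeta)+\lambda\zeta^E}=\frac1{\lambda+\sum_{t=1}^E\zeta^{-t}}$$

increases strictly on $(0,1)$. Differentiate $\int\pi_\lambda Q_i\,d\omega_\lambda=0$ in $\lambda$. The term containing $\dot Q_i$ vanishes by orthogonality. Also $\dot\pi_\lambda=-\sum_j\dot r_jQ_j$, and $\int Q_iQ_j\,d\omega_\lambda=0$ for $j\ne i$, since $Q_iQ_j$ is $\pi_\lambda$ times a polynomial of degree $m-2$. Therefore

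$$\dot r_i\int Q_i^2\,d\omega_\lambda=\int\pi_\lambda Q_if_\lambda\,d\omega_\lambda=\int Q_i^2\,(\zeta-r_i)\bigl(f_\lambda(\zeta)-f_\lambda(r_i)\bigr)\,d\omega_\lambda>0.$$

The inequality is strict because the support has more than $m$ points. Thus $r_i(E+1)>r_i(E)$, and (14) gives $\phi_1^{E+1}>\phi_1^E$. Since $\rho(\widehat\alpha^E)=1-\|b\|\phi_1^E$, part 1 follows.

### C.3 The invariant coordinate: part 3

Now $m=2$ and $u_2=1$. The function $f_0=\zeta^E/S_E=\zeta-1+1/S_E$ is convex on $(0,1)$, because

$$f_0''(\zeta)=\frac{E\zeta^{E-2}(1-\zeta)}{(1-\zeta^E)^3}\sum_{i=1}^{E-1}(1-\zeta^i)(1-\zeta^{E-i})\ge0.$$

Let $\Lambda$ be the affine function that agrees with $f_0$ at the two zeros of $\chi_E$. Both $f_0-\Lambda$ and $\chi_E$ are nonpositive between the zeros and nonnegative outside them. By (13) with $t=E$ and by orthogonality,

$$\bigl(\Psi_{E+1}(\phi^E)-\phi^E\bigr)_2=\int(f_0-\Lambda)\,\chi_E\,S_E\,d\omega\ge0.$$

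Put $\Delta=\phi^{E+1}-\phi^E$ and $J=I-\sum_kp_kP_k^{E+1}$. Then $\Psi_{E+1}(\phi^E)-\phi^E=J\Delta$, so $J_{21}\Delta_1+J_{22}\Delta_2\ge0$. We have $J_{21}<0<J_{22}$, and $\Delta_1>0$ by part 1. Hence $\Delta_2>0$, and (ii) completes the proof. $\square$

## D Proofs for Section 4

*Proof of Theorem 4.1.* Let $u$ be the leading unit eigenvector of the $2\times2$ matrix $P_{k_0}$. That matrix has positive entries, so we may take $u>0$. The fixed-point equation and $\delta^E\to\theta_{\rm OSA}h$ give

$$\begin{aligned}\delta^E-\theta_{\rm OSA}h&=\sum_kp_kP_k^E(\delta^E-\theta_kh)\\&=(1-\eta\lambda_{k_0})^E\Bigl[p_{k_0}(\theta_{\rm OSA}-\theta_{k_0})(u^\top h)\,u+o(1)\Bigr].\end{aligned}$$

For large $E$, both coordinates have the sign of $\theta_{\rm OSA}-\theta_{k_0}$. Part 1 follows from (i), (ii) and $\theta_{\rm OSA}<\theta_{\rm ERM}$.

The bounds in part 2 follow from (i). For sharpness, choose any client $l$. Fix $\alpha_{\mathcal I}$ and a step size that is admissible for all $c_k\le1$. Set $c_l=1$ and $c_k=E^{-2}$ for $k\ne l$, and let $E\to\infty$. Then $P_l^E\to0$.

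For $k\ne l$, the matrix $P_k$ is within $\eta\|v\|^2/E^2$ of $\operatorname{diag}(q,1)$, for a fixed $q\in(0,1)$ depending on $k$. Both matrices have norm at most one, so their $E$-th powers differ by at most $\eta\|v\|^2/E$. Hence $P_k^E\to\operatorname{diag}(0,1)$, and (8) gives

$$\delta^E\longrightarrow(\theta_{\rm OSA}h_1,\ \theta_lh_2)^\top.$$

Finally let $\|\alpha_{\mathcal I}\|\to\infty$. This leaves every $\theta_k$ unchanged and sends $h_2/h_1=g$ to infinity. The normalized distance therefore approaches $\theta_l$. $\square$

*Proof of Corollary 4.2.* At $\alpha^*+\theta h$, the test residual is $(1-\theta)\xi-\theta z^\top h$. Since $h^\top A_0h=\tau$, its second moment is

$$s_0(1-\theta)^2+\tau\theta^2=\tau\theta_0+(\tau+s_0)(\theta-\theta_0)^2.$$

Theorem 3.3 now gives (7) and unimodality.

If $\theta_0\le\theta_{\rm OSA}$, no period beats OSA. If $\theta_0\ge(\rho_1+\rho_2)/2$, no period beats ERM. Otherwise, consider a point of the compact set $\{\rho_E:E\ge1\}\cup\{\theta_{\rm OSA}\}$ nearest to $\theta_0$. It is strictly nearer than $\rho_1$, because $\rho_2$ is. It is strictly nearer than $\theta_{\rm OSA}$, because some $\rho_E$ lies in $(\theta_{\rm OSA},\theta_0)$. It therefore corresponds to a finite $E\ge2$ that beats both extremes. $\square$

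## E Proof of Proposition 3.7

We have $\|G_k(\delta)\|\le(1-\eta\mu)\|\delta\|+\eta\mu D$. Hence the deterministic periodic orbit lies in the ball of radius $D$. For the stochastic iterates, put $M_t=\max_k\mathbb E\|\delta_k^t\|^2$. By convexity of the square, and since synchronization cannot increase this maximum,

$$M_{t+1}\le(1-\eta\mu)M_t+\eta\mu D^2+\eta^2\nu^2(D^2+M_t)\le\Bigl(1-\frac{\eta\mu}2\Bigr)M_t+\frac32\eta\mu D^2.$$

Thus $M_t\le3D^2$, and the gradient noises satisfy $\mathbb E\|\Xi_k^t\|^2\le4\nu^2D^2$.

Give stacked client vectors the inner product $\langle a,a'\rangle=\sum_kp_ka_k^\top a_k'$. Let $\epsilon^t$ be the stacked difference between the stochastic iterates and the periodic orbit. Then $\|\epsilon^0\|\le2D$ and

$$\epsilon^{t+1}=\Pi_t(P\epsilon^t-\eta\,\Xi^t).$$

Here $P=\operatorname{diag}(P_k)$ has norm at most $1-\eta\mu$, and $\Pi_t$ is either the identity or the orthogonal projection given by averaging. The stacked vector $\mathbf u=(u,\dots,u)$ has norm one. Since $E$ divides $T$, unrolling the recursion gives

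$$T\,u^\top(\widetilde\alpha-\overline\alpha^E)=\sum_{t<T}\langle\mathbf u,\epsilon^t\rangle=\langle f,\epsilon^0\rangle-\eta\sum_{t<T}\langle f^t,\Xi^t\rangle,$$

where $f$ and the $f^t$ are deterministic, with norms at most $\sum_{i\ge0}(1-\eta\mu)^i=1/(\eta\mu)$.

The first term is deterministic and has absolute value at most $2D/(\eta\mu)$. The noises are martingale differences in time and conditionally independent across clients. The second term therefore has mean zero and variance at most

$$4\eta^2\nu^2D^2\sum_{t<T}\sum_kp_k^2\|f_k^t\|^2\le\frac{4T\nu^2D^2\max_kp_k}{\mu^2}.$$

Adding the square of the first term and dividing by $T^2$ gives $B_T$. $\square$
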